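# The Expected Value of Perfect Information in Drift-Controlled Itô Systems: An Exact Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how smooth the noise coefficient of an Itô system must be for the expected value of perfect information (EVPI) to pass from discrete to continuous time. The horizon is finite, the control set is compact, and the drift and terminal reward are bounded and Lipschitz. The noise coefficient is uncontrolled and bounded. Its derivative is bounded and has modulus of continuity of order $\sqrt r\,\ell(\log_2(2/r))$, where $\ell\ge1$ is nondecreasing and doubling.

If $\sum_k k^{-3/4}/\ell(k)$ diverges, then almost surely every anticipating control has exactly one pathwise trajectory, and the EVPI of the Euler discretization converges. If the series converges, both conclusions fail for a system with three states, one Brownian motion and arbitrarily small controls. In that system the discrete EVPI is zero on even grids and bounded away from zero on fine odd grids. On the Hölder scale the threshold is $C^{3/2}$, and the endpoint is well posed.

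## 1. INTRODUCTION

This paper constructs an example, and proves a matching positive theorem, on the extension of the expected value of perfect information to continuous time. The question comes from Dempster (1981), who values information by perturbing the nonanticipativity constraints of a discrete time programme. In his §5 he notes that a continuous time analogue needs dynamics which keep their meaning under anticipating decisions. He proposes pathwise solutions in the manner of Sussmann (1978). We find the regularity of the noise coefficient at which this approach stops working.

Let $W$ be an $m$-dimensional Brownian motion, $\tau$ a positive integer and $U$ a compact subset of a Euclidean space. Consider the problem

$$\text{(C)}\qquad V:=\sup_u Ef(z_\tau)\quad\text{s.t.}\quad dz_t=b(t,z_t,u_t)\,dt+\sigma(z_t)\,dW_t ,$$

where $z_0\in\mathbb R^d$ is given and the $U$-valued control is progressively measurable for the completed filtration of $W$. With $\xi_i:=W_{(i+1)/n}-W_{i/n}$, the corresponding dynamic recourse problem is

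$$(\mathrm C_n)\qquad V_n:=\sup_u Ef(z^n_{n\tau})\quad\text{s.t.}\quad z^n_{i+1}=z^n_i+\tfrac1n\, b(\tfrac in,z^n_i,u_i)+\sigma(z^n_i)\xi_i ,$$

where $z_0^n=z_0$ and $u_i$ depends only on $\xi_0,\dots,\xi_{i-1}$. Its expected value of perfect information is

$$\mathrm{EVPI}_n:=E\max_{u\in U^{n\tau}}f(z^n_{n\tau})-V_n .$$

We assume throughout that $b$ and $f$ are bounded and Lipschitz, that $\sigma$ and $D\sigma$ are bounded, and that for $|z-z'|\le1$

$$|D\sigma(z)-D\sigma(z')|\le C\,\omega(|z-z'|),\qquad \omega(r):=\sqrt r\,\ell(\log_2(2/r)). \tag{1.1}$$

Here $\ell:[1,\infty)\to[1,\infty)$ is nondecreasing and *doubling*, i.e. $\ell(2k)\le C\ell(k)$. It follows that

$$(r/r')^{1/2}\le \omega(r)/\omega(r')\le C(r/r')^{0.45},\qquad 0<r\le r'\le1 . \tag{1.2}$$

The deciding condition is

$$\sum_{k=1}^\infty\frac1{k^{3/4}\,\ell(k)}=\infty . \tag{1.3}$$

Under (1.3) the perfect information problem is well defined and $\mathrm{EVPI}_n$ converges to the continuous time EVPI (Theorem 3.2). Whenever (1.3) fails, there are data satisfying all our assumptions for which trajectories are not unique and $\mathrm{EVPI}_n$ has no limit (Theorem 4.3). For the moduli $\sqrt r\,(\log 1/r)^\beta$, $\beta\ge0$, the condition is $\beta\le1/4$.

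For nonanticipative controls a Lipschitz $\sigma$ suffices. Anticipating controls were treated for smooth coefficients by Davis, Dempster and Elliott (1991) and Davis and Burstein (1992), using the flow decomposition of Ocone and Pardoux (1989). Diehl, Friz and Gassiat (2017) used rough paths to lower the requirement to $\sigma\in\mathrm{Lip}^\gamma$, $\gamma>2$; see Bank, Dause, de Feo and Friz (2026) for a recent development. Davie (2008) showed that a Lipschitz derivative suffices for uniqueness in Brownian rough equations, and that uniqueness can fail for $\sigma\in C^{2-\epsilon}$. As Matsuda and Mayorcas (2023, Remark 1.7) point out, the coefficient in his example depends on the Brownian path.

In a control problem $\sigma$ is fixed and only the drift may depend on the path. Our results place the threshold for this situation at $C^{3/2}$, half a derivative below the rough path requirement. They concern Itô equations, and unlike rough path results they do not assert continuity in the driving path.

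Several ideas are borrowed. The exponent $3/4$, and the multiscale perturbation of a curve which produces it, come from the grid matching theorem of Leighton and Shor (1989); see also Talagrand (2014). Chaining over Lipschitz perturbations of a Brownian path appears in Davie (2007). The dyadic induction and the doubling time argument in §3 are modelled on Davie (2008, Theorem 3.6).

Pathwise trajectories are set up in §2. The positive theorem is proved in §3 and the example is constructed in §4. Questions left open are listed in §5.

## 2. THE PERFECT INFORMATION PROBLEM AS A PATHWISE CONTROL PROBLEM

Since $D\sigma$ is bounded and Hölder continuous, the equation $dz=\sigma(z)\,dW$ generates a flow of $C^1$ diffeomorphisms $\phi_{s,t}$ (Kunita, 1990, §4.6). Write $\phi_t:=\phi_{0,t}$, and let $\phi_i^n$ be the Euler map of the same equation over the first $i$ periods.

A *drift* is a bounded Borel function $v(t,z)$ which is Lipschitz in $z$ uniformly in $t$. A *trajectory* of $v$ is a path $z_t=\phi_t(Y_t)$, where $Y$ is absolutely continuous and

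$$D\phi_t(Y_t)\,\dot Y_t=v(t,z_t)\quad\text{a.e.},\qquad Y_0=z_0 . \tag{2.1}$$

This is the flow decomposition cited in §1. It is read one sample point at a time, so $v$ may depend on all of $W$. The trajectories of a Borel control $u:[0,\tau]\to U$ are those of the drift $b(t,z,u_t)$.

We shall compare trajectories in pairs. Let the flow act on $\mathbf z=(z,z')\in\mathbb R^{2d}$ componentwise. For the columns $\sigma_l$ of $\sigma$ put

$$g_l(\mathbf z):=\int_0^1D\sigma_l(z+\lambda(z'-z))\,d\lambda,\qquad g\,dW:=\sum_l g_l\,dW^l .$$

Let $\Phi_{s,t}(\mathbf z)$ solve the linear equation $d\Phi=(g(\phi_{s,t}\mathbf z)\,dW_t)\Phi$ with $\Phi_{s,s}=\mathrm{Id}$. For an interval $I=[s,t]$ write $\phi_I,\Phi_I$ for $\phi_{s,t},\Phi_{s,t}$, and define

$$\Gamma_I(\mathbf z):=\int_Ig(\phi_{s,r}\mathbf z)\,dW_r,\qquad Q_I:=\Phi_I-\mathrm{Id}-\Gamma_I .$$

A dyadic interval of length $2^{-k}$, $k\ge0$, has *level* $k$. The following estimates are of standard type.

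**Lemma 2.1.** *Statements (a)–(c) hold almost surely, with random constants, for continuous versions of these fields. In (a) and (b) the space variables range over any bounded set.*

*(a) $|\phi_{s,t}(z)-z|+|D\phi_{s,t}(z)-\mathrm{Id}|\le C(t-s)^{0.4}$.*

*(b) For all dyadic $I$ we have $|\Phi_I(\mathbf z)-\mathrm{Id}|\le C|I|^{0.4}$ and*

$$|\Gamma_I(\mathbf z)-\Gamma_I(\mathbf p)|\le C|\mathbf z-\mathbf p|^{0.4},\qquad |Q_I(\mathbf z)-Q_I(\mathbf p)|\le C|I|^{0.9}|\mathbf z-\mathbf p|^{0.4}.$$

*(c) $|D\phi_t(z)^{-1}|\le C(1+|z|)$ for all $t,z$.*

*(d) Moreover, $(\phi^n_{\lfloor nt\rfloor},D\phi^n_{\lfloor nt\rfloor})\to(\phi_t,D\phi_t)$ in probability, uniformly in $t$ and locally uniformly in space.*

■ By (1.2), $g$ is $0.45$-Hölder. For every $p\ge2$ the Burkholder and Gronwall inequalities give, uniformly in the starting points,

$$\Big\|\sup_{r\in I}|\Phi_{s,r}(\mathbf z)-\mathrm{Id}|\Big\|_p\le C|I|^{1/2},\qquad \Big\|\sup_{r\in I}|\Phi_{s,r}(\mathbf z)-\Phi_{s,r}(\mathbf p)|\Big\|_p\le C|I|^{1/2}|\mathbf z-\mathbf p|^{0.45}.$$

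The same bounds hold for $\Phi^{-1}$, which also solves a linear equation, and for $\mathrm{Id}+\Gamma$. Since $Q_I=\int_I(g\,dW)(\Phi-\mathrm{Id})$, they imply

$$\|Q_I(\mathbf z)-Q_I(\mathbf p)\|_p\le C|I|\,|\mathbf z-\mathbf p|^{0.45}.$$

Apply Kolmogorov's criterion in space with $p$ large. Borel–Cantelli over dyadic intervals gives (b). Over unit cubes it gives (c), because $D\phi_{s,t}(z)=\Phi_{s,t}(z,z)$. Kolmogorov's criterion in $(t,z)$ makes $\phi_t$ and $D\phi_t$ locally $0.4$-Hölder, and (a) follows from $\phi_{s,t}=\phi_t\circ\phi_s^{-1}$.

The moment bounds also hold for $D\phi^n$, uniformly in $n$. Hence on each ball $\max_i\|\phi_i^n\|_{C^{1,0.4}}$ is bounded in probability. The Euler scheme converges uniformly in time at each starting point, and interpolation gives (d). ■

By (c) and the Peano–Carathéodory theorem, every drift has at least one trajectory.

Call a sequence of integers $n$ *good* if (d) holds almost surely along it. Every sequence tending to infinity has a good subsequence. Say that drifts $v^n$ converge *weakly* to $v$ if they have a common bound and Lipschitz constant, and $\int_0^tv^n(s,z)\,ds\to\int_0^tv(s,z)\,ds$ for all $t,z$. By a diagonal argument, any sequence of drifts with common constants has a weakly convergent subsequence.

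**Lemma 2.2.** *Along a good sequence the following holds outside a null set which does not depend on the drifts. Let $v^n\to v$ weakly. Let $z^n$ be either a trajectory of $v^n$ or, if $v^n$ is constant in time on each period, its Euler path, starting from $z_0$. Then every subsequence of $z^n$ has a further subsequence converging uniformly to a trajectory of $v$.*

■ Consider Euler paths. Since $\max_i|\xi_i|\to0$, the maps $\phi^n_i$ are diffeomorphisms for large $n$. On $[i/n,(i+1)/n]$ define $Y^n$ by

$$\phi^n_{i+1}(Y^n_t)=z_i^n+\sigma(z^n_i)\xi_i+(t-i/n)\,v^n(i/n,z^n_i).$$

Then $Y^n$ is continuous, $\phi_i^n(Y^n_{i/n})=z_i^n$, and $\dot Y^n=D\phi^n_{i+1}(Y^n)^{-1}v^n(i/n,z_i^n)$.

By Lemma 2.1(c), (d) and Gronwall's inequality, the $Y^n$ are eventually uniformly bounded and uniformly Lipschitz. Take a uniform limit $Y$ and put $z_t=\phi_t(Y_t)$. The matrices in the equation for $\dot Y^n$ converge uniformly, and the drift terms converge weakly in $L_2$ to $v(t,z_t)$. This gives (2.1). For trajectories the same argument applies directly to (2.1). ■

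**Lemma 2.3.** *We have $V_n\to V$. For every control admissible in (C), the Itô solution is almost surely a trajectory.*

■ A policy for $(\mathrm C_n)$ is a step control admissible in (C). By Gronwall's inequality, the mean square distance between its Euler path and its Itô solution tends to zero uniformly in the policy. Thus $\limsup V_n\le V$.

Conversely, an admissible control is an $L_2$ limit of step processes whose values are bounded continuous functions of finitely many past values of $W$. Round the observation times down to the grid, round the switching times up, and pass to a nearest point of $U$. This yields policies for $(\mathrm C_n)$ which converge to the control in $L_2$. Their Euler paths converge to the Itô solution, so $\liminf V_n\ge V$. Lemma 2.2, applied along a subsequence, gives the second assertion. ■

## 3. UNIQUENESS OF ANTICIPATING TRAJECTORIES

Let $\mathbf z_t=(z_t,z'_t)$ be a pair of trajectories of a drift $v$, and put $h_t:=\int_0^t(v(r,z_r),v(r,z_r'))\,dr$. From (2.1),

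$$z_t-\phi_{s,t}(z_s)=\phi_t(Y_t)-\phi_t(Y_s)=\int_s^tD\phi_{r,t}(z_r)\,v(r,z_r)\,dr .$$

Lemma 2.1(a) therefore gives

$$|\mathbf z_t-\phi_{s,t}(\mathbf z_s)-(h_t-h_s)|\le C(t-s)^{1.4}. \tag{3.1}$$

In this section constants may depend on the sample point and on the pair. They do not depend on intervals or on the integers $k,N,K$.

Write $\mathbf z_I$ for the value of $\mathbf z$ at the left end of $I$. For $N\ge1$ and dyadic $I$ of level at most $N$, define

$$S_I:=\sum_{J\subset I,\ J\text{ of level }N}\Gamma_J(\mathbf z_J)\;-\;\Gamma_I(\mathbf z_I).$$

This matrix measures the extra stretching which an anticipating drift obtains from time scales down to $2^{-N}$. To bound it, we approximate the pair by members of a fixed countable family of *adapted* processes.

**Proposition 3.1.** *Outside a null set depending only on $\sigma$, every pair of trajectories satisfies, for all such $N$ and $I$,*

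$$|S_I|\le C\,N^{3/4}\ell(N)\,|I| .$$

■ *Step 1: the adapted family.* Fix $N$ and $I=[s,t]$ of level $j\le N$, and put $a:=N^{-1/2}$. A *code* consists of a level $k\in[j,N]$, a resolution $\rho\in\{a2^{-k},8^{-N}\}$, and vectors $\nu_i,\mu_i\in\mathbb Z^{2d}$ for $0\le i<2^{k-j}$. With $t_i:=s+i2^{-k}$, it defines the adapted process

$$\Xi_r:=\phi_{t_i,r}(p_i)+(r-t_i)q_i,\qquad t_i\le r<t_{i+1},$$

$$p_i:=\Xi_{t_i-}+\rho\nu_i,\qquad q_i:=q_{i-1}+a\mu_i ,$$

where $\Xi_{s-}=q_{-1}=0$. The *length* of the code is

$$\lambda(\Xi):=N+\sum_i\big[\log(2+|\nu_i|)+\log(2+|\mu_i|)\big].$$

Choose $A\ge1$ with $\sum_{\nu\in\mathbb Z^{2d}}(2+|\nu|)^{-A}\le1$. The sum of $e^{-A\lambda}$ over all intervals and codes belonging to a given $N$ is then $O(N2^Ne^{-N})$.

For two codes with the same $N$ and $I$, put $\lambda:=\lambda(\Xi)+\lambda(\Xi')$ and

$$X:=\int_I[g(\Xi)-g(\Xi')]\,dW,\qquad\langle X\rangle:=\int_I|g(\Xi)-g(\Xi')|^2\,dr\le C_0 ,$$

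where $C_0$ is deterministic. A continuous real martingale $M$ starting at zero satisfies

$$P(|M_\tau|>x,\ \langle M\rangle_\tau\le q)\le2e^{-x^2/2q}. \tag{3.2}$$

Apply this to each entry of $X$, with $q=2^{-i}C_0$ for $0\le i\le3N$ and $x=\sqrt{2Aq\lambda}$. The probabilities are summable over all $N$, $I$, pairs of codes and $i$. Hence almost surely $|X|^2\le C\lambda(\langle X\rangle+8^{-N})$ for all pairs of codes at once.

By (1.1) and (1.2), $|g(\mathbf z)-g(\mathbf p)|^2\le C\ell(N)^2(|\mathbf z-\mathbf p|+8^{-N})$. Consequently

$$|X|^2\le C\,\ell(N)^2\,\lambda\,\Big(\int_I|\Xi-\Xi'|\,dr+8^{-N}\Big). \tag{3.3}$$

Since (3.3) holds for all codes simultaneously, we may now choose codes which depend on the sample point.

*Step 2: coding the pair.* For $k\ge j$ let $h^k$ be the piecewise linear interpolant of $h$ at level $k$ on $I$, and put

$$e_k:=\frac1{|I|}\int_I|\dot h^{k+1}-\dot h^k|\,dr,\qquad \eta_k:=a+2^{-0.4k}+\sum_{l\ge j}2^{-|l-k|}e_l .$$

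The differences $\dot h^{k+1}-\dot h^k$ are orthogonal in $L_2(I)$, so $\sum e_k^2\le\|\dot h\|_\infty^2$. Using the Cauchy–Schwarz inequality for the second bound, we obtain

$$\eta_{k+1}\le2\eta_k\le C,\qquad \sum_{k=j}^N\eta_k\le C\sqrt N . \tag{3.4}$$

The function $h^{l+1}-h^l$ is a tent on each interval of level $l$. Its $L_1$ norm is at most $2^{-l}|I|e_l$, and its derivative has total variation at most $4\cdot2^l|I|e_l$. Summing over $l\ge k$ and over $l<k$ respectively gives

$$\int_I|h-h^k|\,dr\le|I|2^{-k}\eta_k,\qquad \mathrm{TV}_I(\dot h^k)\le4|I|2^k\eta_k . \tag{3.5}$$

Choose recursively a code $\Xi^k$ of level $k$ and resolution $a2^{-k}$ such that $p_i$ is within $Ca2^{-k}$ of $\mathbf z_{t_i}$, and $q_i$ is within $Ca$ of the slope of $h^k$ on $[t_i,t_{i+1}]$. By (3.1) and Lemma 2.1(a),

$$|\Xi^k_r-\mathbf z_r|\le C(a+2^{-0.4k})2^{-k}+|h_r-h^k_r| .$$

The last term vanishes at grid points, so $|\nu_i|\le C\eta_k/a$ for $i\ge1$. By (3.5), $\sum_{i\ge1}|\mu_i|\le C|I|2^k\eta_k/a$. The vectors $\nu_0,\mu_0$ contribute $O(N)$ to the length. Therefore

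$$\int_I|\Xi^k-\mathbf z|\,dr\le C|I|2^{-k}\eta_k,\qquad\lambda(\Xi^k)\le C\big(N+|I|2^k\eta_k/a\big).$$

Since $8^{-N}\le|I|2^{-k}\eta_k$, inequality (3.3) yields

$$\Big|\int_I[g(\Xi^{k+1})-g(\Xi^k)]\,dW\Big|\le C\ell(N)\Big(N^{1/4}|I|\,\eta_k+\sqrt{N|I|2^{-k}}\Big).$$

By (3.4), the sum of these bounds over $j\le k<N$ is at most $CN^{3/4}\ell(N)|I|$.

*Step 3: the two end levels.* For $k\in\{j,N\}$ choose a code $\hat\Xi^k$ of level $k$ and resolution $8^{-N}$, with every $\mu_i=0$ and $|p_i-\mathbf z_{t_i}|\le C8^{-N}$. Both $\Xi^k$ and $\hat\Xi^k$ have length at most $CN|I|2^k$ and stay within $C2^{-k}$ of $\mathbf z$. By (3.3), their integrals differ by at most $C\sqrt N\ell(N)|I|$.

Finally, $\int_Ig(\hat\Xi^k)\,dW=\sum_i\Gamma_{[t_i,t_{i+1}]}(p_i)$. By Lemma 2.1(b), replacing each $p_i$ by $\mathbf z_{t_i}$ changes this sum by at most $C|I|2^k2^{-1.2N}\le C|I|$. The resulting sums for $k=N$ and $k=j$ are the two terms of $S_I$. ■

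The proposition limits the speed at which the distance between two trajectories can double. Under (1.3), infinitely many doublings cannot fit into a finite time.

**Theorem 3.2.** *Suppose that the assumptions of §1 and (1.3) hold.*

*(i) Outside a null set depending only on $\sigma$, every drift has exactly one trajectory from every initial state. In particular every Borel control $u$ has a unique trajectory $z(u)$.*

*(ii) Identifying $u\in U^{n\tau}$ with a step control, $\sup_{u}\max_i|z^n_i(u)-z_{i/n}(u)|\to0$ in probability.*

*(iii) $\mathrm{EVPI}_n\to E\sup_uf(z_\tau(u))-V$, where the supremum is over all Borel controls.*

■ Let $z,z'$ be trajectories of one drift with $z_0=z_0'$, and put $Z:=z'-z$. For a large integer $K$ set

$$\kappa:=2^{-K},\qquad N:=3K,\qquad\Lambda:=C_1N^{3/4}\ell(N),$$

where $C_1\ge1$ is chosen so that $|S_I|\le\Lambda|I|$ in Proposition 3.1. For dyadic $I=[s,t]$ of level at most $N$ put

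$$R_I:=Z_t-\Phi_I(\mathbf z_s)Z_s,\qquad T_I:=R_I-S_IZ_s .$$

We claim that there is $c>0$ such that, for all large $K$,

$$|T_I|\le\Lambda|I|\kappa\qquad\text{whenever }\Lambda|I|\le c\text{ and }|Z|\le\kappa\text{ on }I. \tag{3.6}$$

Note that the inequality in (3.6) implies

$$|R_I|\le2\Lambda|I|\kappa,\qquad|Z_t-Z_s|\le C(|I|^{0.4}+\Lambda|I|)\kappa . \tag{3.7}$$

Let $I',I''$ denote the left and right halves of $I$. We use the identities

$$\phi_I(z')-\phi_I(z)=\Phi_I(\mathbf z)(z'-z),\qquad\Gamma_I(\mathbf z)=\Gamma_{I'}(\mathbf z)+\Gamma_{I''}(\phi_{I'}\mathbf z).$$

They hold almost surely at each point $\mathbf z$, and hence everywhere by continuity.

We prove (3.6) by induction from level $N$ to coarser levels. At level $N$ we have $S_I=0$. Since the drift is Lipschitz, (3.1) gives

$$|T_I|\le C|I|\kappa+C|I|^{1.4}\le C|I|\kappa .$$

At a coarser level, let $r$ be the midpoint of $I$ and $\mathbf p:=\phi_{I'}(\mathbf z_s)$. The first identity and the flow property give

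$$R_I=R_{I''}+\Phi_{I''}(\mathbf p)R_{I'}+[\Phi_{I''}(\mathbf z_r)-\Phi_{I''}(\mathbf p)]Z_r .$$

Since $|\mathbf z_r-\mathbf p|\le C|I|$, the second identity and Lemma 2.1(b) show that the bracket equals $S_I-S_{I'}-S_{I''}+O(|I|^{1.3})$. Hence

$$T_I-T_{I'}-T_{I''}=(\Phi_{I''}(\mathbf p)-\mathrm{Id})R_{I'}+(S_I-S_{I'})(Z_r-Z_s)+O(|I|^{1.3}\kappa).$$

By (3.7) for $I'$, the right side has norm at most $C\Lambda|I|\kappa\,(|I|^{0.3}+\Lambda|I|)$. Sum this bound over $I$ and all its dyadic subintervals of level less than $N$, and add the terms at level $N$. The sums are geometric, so

$$|T_I|\le C\Lambda|I|\kappa\,(c^{0.3}+c+1/\Lambda).$$

This closes the induction for small $c$ and large $K$.

Now let $[s,t]$ be any interval with $\Lambda(t-s)\le c$ on which $|Z|\le\kappa$. Split it into dyadic intervals of level at most $N$, at most two of each level, and at most two pieces shorter than $2^{-N}$. On the latter $Z$ moves by at most $C2^{-0.4N}$, by (3.1) and Lemma 2.1(a). Then (3.7) gives

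$$|Z_t-Z_s|\le C(c^{0.4}+c+2^{-0.2K})\kappa<\kappa/2$$

for large $K$, after decreasing $c$ if necessary.

If $Z\not\equiv0$, the first times $t_K$ at which $|Z|=2^{-K}$ therefore satisfy

$$t_K-t_{K+1}>c/\Lambda\ge c'K^{-3/4}/\ell(K)$$

for all large $K$. This contradicts (1.3) and proves (i).

It suffices to prove (ii) and (iii) along good sequences. Fix a sample point and any controls $u^n\in U^{n\tau}$. The drifts $b(t,z,u^n_{\lfloor nt\rfloor})$ and $b(\lfloor nt\rfloor/n,z,u^n_{\lfloor nt\rfloor})$ have the same weak subsequential limits. By Lemma 2.2 and (i), along such a subsequence the Euler paths and the trajectories have the same uniform limit. This proves (ii).

By (ii), the upper limit of $\max_uf(z^n_{n\tau})$ is at most $\sup_uf(z_\tau(u))$. Every Borel control is an $L_1$ limit of step controls, so Lemma 2.2 and (i) give the reverse inequality for the lower limit. In particular the supremum is measurable. Bounded convergence and Lemma 2.3 give (iii). ■

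## 4. A SYSTEM WITH NO LIMITING VALUE OF PERFECT INFORMATION

Fix $0<\varepsilon\le1$. In this section constants are deterministic and may depend on $\ell$ and $\varepsilon$. Define

$$G(y):=\sum_{k\ge1}2^{-k}\omega(2^{-k})\sin(2^ky),\qquad\gamma:=G' .$$

By (1.2), for $0<r\le1$,

$$|\gamma(y+r)-\gamma(y)|\le\sum_k\omega(2^{-k})\min(2,2^kr)\le C\omega(r).$$

For an interval $J$ let $\theta_J(t):=\mathrm{dist}(t,\mathbb R\setminus J)$ be the tent over $J$. Take $\tau=3$, a scalar $W$, $U=[-\varepsilon,\varepsilon]$, the state $z=(w,y,x)$ and the reward $f=x^2/(1+x^2)$. The dynamics are

$$\begin{aligned}
dw&=-\theta_{[0,1]}(t)\,dt,&w_0&=\tfrac14,\\
dy&=u\,dt,&y_0&=0,\\
dx&=\theta_{[1,2]}(t)\sin w\,dt+[G(y+x)-G(y)]\,dW,\qquad&x_0&=0 .
\end{aligned} \tag{4.1}$$

These data satisfy the assumptions of §1. We have $w_t=0$ for $t\ge1$, and the flow fixes every point with $x=0$. Hence every control has a trajectory with $x\equiv0$, and $V=0$. The only role of $w$ is to introduce a quadrature error of order $n^{-2}$ on odd grids.

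Near $x=0$ the growth of $\log x$ is governed by $\int\gamma(y_t)\,dW_t$. We show that a decision maker who knows $W$ can make this integral large by steering $y$. The first step is that $\gamma$ is rough everywhere and at every scale.

**Lemma 4.1.** *There are $A\ge1$ and $0<c_1\le1$ with the following property. For $0<|\Delta|\le\frac12$, every interval of length $A|\Delta|$ contains a point $y^*$ such that*

$$|\gamma(y')-\gamma(y)|\ge c_1\omega(|\Delta|)\quad\text{whenever}\quad|y-y^*|\le c_1|\Delta|,\quad|y'-y-\Delta|\le c_1|\Delta| .$$

■ Put $F:=\gamma(\cdot+\Delta)-\gamma$ and choose $k$ with $1\le2^k|\Delta|<2$. Fix a Schwartz function $\chi$ such that $\int e^{i\lambda v}\chi(v)\,dv$ equals $1$ at $\lambda=1$ and vanishes outside $(\frac12,2)$. For every $y_0$,

$$\Big|\int F(y_0+2^{-k}v)\chi(v)\,dv\Big|=\omega(2^{-k})\,|\sin(2^{k-1}\Delta)|\ge c\,\omega(|\Delta|).$$

Since $|F|\le C\omega(|\Delta|)$, the region $|v|>A/2$ contributes at most half of this lower bound when $A$ is large. Thus $|F(y^*)|\ge c'\omega(|\Delta|)$ at some $y^*$ within $A|\Delta|/2$ of $y_0$. The modulus of continuity of $\gamma$ and (1.2) extend the bound to the stated neighbourhood for small $c_1$. ■

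We use two standard facts about finite centred Gaussian families (see Ledoux and Talagrand, 1991, and Boucheron, Lugosi and Massart, 2013).

- *Sudakov–Fernique comparison.* If $E(X_i-X_j)^2\ge E(X_i'-X_j')^2$ for all $i,j$, then $E\max X_i\ge E\max X_i'$.
- *Concentration.* If all variances are at most $q$, then $P(\max X_i\le E\max X_i-x)\le e^{-x^2/2q}$ for $x>0$.

The next result is the lower bound corresponding to Proposition 3.1.

**Proposition 4.2.** *There are $c_0>0$ and $L_0$ with the following property. Let $L\ge L_0$ be an integer, let $H$ be a time interval with $0<|H|\le1$, and let $\bar y\in\mathbb R$. Then there is a set $\mathcal Y$ of at most $\exp(8^L)$ deterministic paths on $H$, starting at $\bar y$ and with slopes in $[\varepsilon/4,3\varepsilon/4]$, such that*

$$E\max_{y\in\mathcal Y}\int_H\gamma(y_t)\,dW_t\ge c_0\,|H|\,L^{3/4}\ell(L).$$

*The set depends on $\bar y$ only by translation.*

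■ For $0\le l<L$ divide $H$ into $8^l$ equal intervals $J$, which form *generation* $l$. There are fewer than $8^L/7$ intervals in all. Put $a:=1/(8\sqrt L)$. A pattern $\beta=(\beta_J)$ with entries in $\{-1,0,1\}$ defines the path

$$y^\beta_t:=\bar y+\frac\varepsilon2\Big[t-\min H+a\sum_J\beta_J\theta_J(t)\Big].$$

Call $\beta$ *admissible* if, for every $l$, the sum $a\sum\beta_J\dot\theta_J$ over generations up to $l$ lies in $[-\frac12,\frac12]$ almost everywhere. Let $\mathcal Y$ consist of the paths of admissible patterns. It has the required size and slopes.

Take two admissible patterns $\beta,\beta'$, and let $J$ be maximal among the intervals with $\beta_J\ne\beta'_J$. Put $\Delta(t):=y_t^{\beta'}-y_t^\beta$. On the middle half of $J$ we have $\theta_J\ge|J|/4$, while all later generations contribute at most $|J|/7$ to $\sum_{J'}(\beta'_{J'}-\beta_{J'})\theta_{J'}$. So on the middle half

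$$\varepsilon a|J|/20\le|\Delta(t)|\le\varepsilon a|J| .$$

Cut the middle half into windows of length $4(A+2)a|J|$, discarding a remainder. On each window the oscillation of $\Delta$ is at most

$$\varepsilon a|J|\sum_{i\ge0}\min\{4(A+2)a,\,8^{-i}\}\le C\varepsilon a|J|\cdot a\log(1/a).$$

For large $L$ this is at most $c_1|\Delta_0|$, where $\Delta_0$ is the value at the start of the window. During the window $y^\beta$ traverses an interval of length at least $(A+2)|\Delta_0|$, at speed at most $\varepsilon$. By Lemma 4.1, $|\gamma(y^{\beta'})-\gamma(y^\beta)|\ge c_1\omega(|\Delta_0|)$ for a time at least $2c_1|\Delta_0|/\varepsilon$. This is a fixed fraction of the window. Hence, by (1.2),

$$\int_J|\gamma(y^{\beta'})-\gamma(y^\beta)|^2\,dt\ge c\,\alpha_J^2,\qquad\alpha_J:=|J|^{1/2}\omega(a|J|).$$

Also $\sum_{J'\subseteq J}\alpha_{J'}^2\le C\alpha_J^2$, again by (1.2). Summing over the maximal intervals gives

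$$\int_H|\gamma(y^{\beta'})-\gamma(y^\beta)|^2\,dt\ge c\sum_J\alpha_J^2(\beta_J'-\beta_J)^2 .$$

By Sudakov–Fernique comparison, it suffices to bound $E\max_\beta\sum_J\alpha_J\beta_J\zeta_J$ from below, where the $\zeta_J$ are independent standard normal variables and $\beta$ is admissible.

Let $\Sigma_l(t):=a\sum\mathrm{sign}(\zeta_J)\dot\theta_J(t)$, summed over the generations before $l$. For almost every $t$ this is a simple random walk in $l$ with step $a$. It is constant on the interior of each interval of generation $l$. For $J$ in generation $l$, set $\beta_J=\mathrm{sign}\,\zeta_J$ if $\max_{l'\le l}|\Sigma_{l'}|\le\frac14$ on $J$, and $\beta_J=0$ otherwise.

This pattern is admissible, because $\frac14+a\le\frac12$. The condition defining $\beta_J$ is independent of $\zeta_J$. By Kolmogorov's maximal inequality it fails with probability at most $16a^2L=\frac14$. Thus $E\beta_J\zeta_J\ge\frac34\sqrt{2/\pi}$. Finally,

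$$\sum_J\alpha_J\ge|H|\sqrt a\sum_{l<L}\ell(3l+1)\ge c\,|H|\,L^{3/4}\ell(L).\qquad■$$

When (1.3) fails, this rate is enough to amplify the quadrature error to a fixed size before the horizon.

**Theorem 4.3.** *Suppose that the series in (1.3) converges. For every $0<\varepsilon\le1$, system (4.1) has the following properties.*

*(i) $\mathrm{EVPI}_n=0$ for every even $n$, whereas $\liminf_{n\text{ odd}}\mathrm{EVPI}_n>0$.*

*(ii) Almost surely, some control with $|u|\le\varepsilon$ has two trajectories with different rewards.*

■ The sum $\frac1n\sum_{i<n}\theta_{[0,1]}(i/n)$ equals $\frac14$ for even $n$ and $\frac14-\frac1{4n^2}$ for odd $n$. For even $n$, therefore, $x^n\equiv0$ under every control, and $\mathrm{EVPI}_n=0$.

For odd $n\ge3$, the coordinate $x^n$ receives nonnegative drift increments during $[1,2]$ and none at other times. Their total lies between $n^{-2}/20$ and $n^{-2}$. Since $|G(y+x)-G(y)|\le\|\gamma\|_\infty|x|$, Gronwall's inequality gives $V_n\le Cn^{-4}$. From now on $n$ is odd and large, and we drop the superscript $n$ from the states.

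*Step 1: idle periods.* Let $\psi_{i,i'}(y,\cdot)$ be the driftless Euler map for $x$ from period $i$ to period $i'\ge i$, with $y$ held fixed. It maps $0$ to $0$. Let $\Omega_n$ be the event that

$$\|\gamma\|_\infty\max_i|\xi_i|\le\tfrac12,\qquad\sum_i\xi_i^2\le4,\qquad\partial_x\psi_{i,i'}(y,x)\ge1/M\ \text{ for all }i\le i',\,y,\,x .$$

Under the first condition, $\partial_x\psi_{i,i'}$ is a ratio of values of $\partial_x\psi_{0,i'}$ and $\partial_x\psi_{0,i}$. These functions are periodic in $(y,x)$. By Lemma 2.1(d) they converge uniformly, in probability, to a positive continuous function. Given $\delta>0$, we may therefore fix $M$ so that $P(\Omega_n)\ge1-\delta$ for all large $n$.

On $\Omega_n$, any stretch of time with $u=0$ reduces a positive $x$ by at most the factor $M$. Adding the effects of the drift increments shows also that $x\ge n^{-2}/(20M)$ from time $2$ onward, for as long as the control has been zero.

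*Step 2: blocks.* Put

$$L_j:=2^j,\qquad r_j:=2^{-10L_j},\qquad h_j:=\frac{80\,L_j^{1/4}}{c_0\,\ell(L_j)},\qquad s_j:=2+\sum_{i\ge j}h_i .$$

The $h_j$ are summable by Cauchy condensation. We take $j_0$ large, depending on $\delta$ and $M$ but not on $n$, and in particular so that $s_{j_0}\le3$. Let $j(n)$ be the largest $j$ with $2^{5L_j}\le n$. Then $n^{-2}>r_{j(n)+1}$.

For $j_0\le j\le j(n)$, let $H_j$ be $[s_{j+1},s_j]$ with both ends rounded down to the grid. Since $\ell$ grows at most polynomially, $h_j\ge2\cdot2^{-5L_j}\ge2/n$. Hence $h_j/2\le|H_j|\le1$. The blocks occur in the order $j(n),j(n)-1,\dots,j_0$.

*Step 3: the anticipating control.* Use $u=0$ outside the blocks. At the start of $H_j$, take the set $\mathcal Y$ of Proposition 4.2 with $L=L_j$ and with $\bar y$ the current value of $y$. Select the path which maximizes $\int_{H_j}\gamma(y_t)\,dW_t$. Follow it on the grid, using $u_i=n(y_{(i+1)/n}-y_{i/n})$, until the first grid time at which $x\notin(0,r_j)$. Then use $u=0$ for the rest of the block.

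The state at the start of $H_j$ depends only on $W$ up to that time. Condition on this past. The expected maximum is at least $40L_j$. By concentration, the maximum is less than $20L_j$ with probability at most $\exp(-200L_j^2/\|\gamma\|_\infty^2)$.

If a *fixed* $y\in\mathcal Y$ is followed, the resulting $x$ is adapted. Until it leaves $(0,r_j)$,

$$x_{i+1}=x_i(1+\gamma_i\xi_i),\qquad\gamma_i:=\frac{G(y_{i/n}+x_i)-G(y_{i/n})}{x_i},$$

and throughout period $i$

$$|\gamma_i-\gamma(y_t)|\le C(r_j+1/n)^{0.45}\le4^{-L_j}.$$

By (3.2), the integral $\int(\gamma_{\lfloor nt\rfloor}-\gamma(y_t))\,dW_t$ over $H_j$, stopped at the exit, exceeds $1$ in absolute value with probability at most $2\exp(-16^{L_j}/2)$.

Call the block *successful* if the maximum is at least $20L_j$ and none of these stopped integrals, for $y\in\mathcal Y$, exceeds $1$ in absolute value. The probability of failure is at most

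$$p_j:=\exp(-200L_j^2/\|\gamma\|_\infty^2)+2\exp(8^{L_j}-16^{L_j}/2).$$

For large $j_0$ we have $\sum_{j\ge j_0}p_j\le\delta$.

*Step 4: amplification.* Suppose that $\Omega_n$ occurs and all blocks are successful. We show by induction that $x\ge r_{j+1}/(20M)$ at the start of $H_j$. For $j=j(n)$ this follows from Steps 1 and 2.

On $\Omega_n$ each factor $1+\gamma_i\xi_i$ is at least $\frac12$, so $x$ stays positive. Suppose that $x<r_j$ at every grid time of $H_j$. Since $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, the increase of $\log x$ over the block is at least

$$20L_j-1-4\|\gamma\|_\infty^2>10L_j\log2+\log(20M)=\log(20M\,r_j/r_{j+1}),$$

provided $j_0$ is large. Then $x>r_j$ at the end of the block, a contradiction. So $x$ reaches $r_j$, and it remains at least $r_j/M$ during the idle period which follows. This completes the induction.

Thus for all large odd $n$, with probability at least $1-2\delta$, some control achieves a terminal value $x\ge r_{j_0}/M$. This bound does not depend on $n$. Taking $\delta=\frac14$ and recalling that $V_n\to0$ proves (i).

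For (ii), take a good sequence of odd $n$. By Fatou's lemma, with probability at least $1-2\delta$ the event just described occurs for infinitely many of its members. The corresponding controls have a subsequence converging weakly in $L_2$ to a control $u$ with $|u|\le\varepsilon$. The drift is affine in the control, so Lemma 2.2 gives a trajectory of $u$ with $x_3\ge r_{j_0}/M>0$. The same control also has the trajectory with $x\equiv0$. Since $\delta$ is arbitrary, (ii) follows. ■

In the continuous time problem (4.1), $u=0$ is an optimal nonanticipative policy. The controls constructed above are anticipating perturbations of it, of supremum norm at most $\varepsilon$. Perturbations of this kind are the ones by which Dempster (1981, §4) defines the marginal EVPI. The ambiguity is therefore present in every neighbourhood of the optimal policy. By Theorem 4.3(i), no rule for selecting among trajectories gives a value which is the limit of the discrete ones.

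## 5. POSSIBLE EXTENSIONS

Condition (1.3) is necessary and sufficient for well-posedness of the whole class of systems with a given modulus. Individual systems may do better. The noise in (4.1) is degenerate, and we have not determined whether uniform ellipticity lowers the threshold.

Theorem 4.3 shows that the perturbed problem is ambiguous at every positive perturbation size. It does not give the order of the ambiguity as $\varepsilon\to0$. If that order is $o(\varepsilon)$, a marginal EVPI could still be defined as a derivative at zero, although the full EVPI has no discrete limit.

Dempster also proposed a pathwise treatment of systems with jumps. The exponent $3/4$ found here depends on Brownian scaling and Gaussian tails, and our arguments do not determine the threshold for jump dynamics.
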